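\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{proposition}[Thm]{Proposition}
\newtheorem{problem}[Thm]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{defin}[Thm]{Definition}
\newtheorem{alg}[Thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Variational projection methods]{Which projection methods solve an optimization problem? The scope of the Cheney--Goldstein principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fixed points of alternating projections solve a minimization problem, as do those of the recent multiple sets extension of Censor and Reem. By contrast, Baillon, Combettes and Cominetti showed that no functional characterizes the cycles of three or more projections. We locate the border between these two behaviours. To an operator built from relaxed projections by compositions and convex combinations we attach an explicit matrix. In every real Hilbert space of dimension at least two, the fixed points solve an optimization problem for all choices of the convex sets if and only if this matrix satisfies detailed balance. In that case the objective can be taken to be convex and quadratic. The negative half allows any finite number of auxiliary variables and any cost with values in a totally ordered set, so it is new even for cyclic projections. The theorem covers all such operators without over-relaxation. It covers over-relaxed ones under a nondegeneracy condition which is automatic when no set is used twice.
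\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and contributions}
Let $\Omega_1,\ldots,\Omega_m$ be nonempty, closed and convex subsets of a real Hilbert space $X$, with orthogonal projections $P_1,\ldots,P_m$. When the sets have no common point, a projection method often converges anyway, and one would like to know in what sense its limit is optimal.

For two sets the answer is due to Cheney and Goldstein \cite{CG}: the fixed points of $P_2P_1$ are the points of $\Omega_2$ nearest to $\Omega_1$. Similarly, for positive weights $\beta_s$ with sum one, the fixed points of $\sum_s\beta_sP_s$ minimize $\sum_s\beta_sd(x,\Omega_s)^2$; see \cite{Comb94}, and \cite{CB} for a version with a hard constraint. For periodic projections onto $m\geq3$ sets the question goes back to Gubin, Polyak and Raik \cite{GPR}. Baillon, Combettes and Cominetti \cite[Theorem 2.3]{BCC} proved that, if $\dim X\geq2$, there is no $\Phi:X^m\to\R$ whose minimizers over $\Omega_1\times\cdots\times\Omega_m$ are always the cycles of the method.

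Censor and Reem \cite{CR} recently went around this obstacle. They distinguish a pivot set, say $\Omega_m$, and use the operator $P_m\sum_{s<m}\beta_sP_s$. Its fixed points minimize a function of one variable over the pivot set. The associated best approximation tuples (BATs) minimize $\sum_{s<m}\beta_s\|y_m-y_s\|^2$ over the product of the sets.

Their construction departs from the setting of \cite{BCC} in two ways, and each raises a question. First, the sets are coupled in a star instead of a ring. Which other couplings work? Block-iterative methods \cite{AC} and string-averaging methods \cite{CEH,RZ} supply many candidates. Convergence results for such methods are available in the inconsistent case \cite{CT,CZ}, but we know of no criterion which decides whether their limits optimize anything. Second, the pivot formulation singles out one point and treats the others as auxiliary variables. Could auxiliary variables rescue cyclic projections too? The theorem of \cite{BCC} does not exclude this, because it assumes that the variables of the minimization problem are precisely the points of the cycle.

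Theorem \ref{thm:main} answers both questions. It attaches a matrix $M$ to the method and establishes the following alternative.
\begin{itemize}
\item If there are positive numbers $\pi_k$ with $\pi_kM_{kl}=\pi_lM_{lk}$ for all $k,l$, then the method solves an explicit convex quadratic problem.
\item Otherwise it solves no optimization problem in which the sets enter through finitely many membership constraints. This remains so if the problem has auxiliary variables, a discontinuous cost or several levels, and even if it is only asked to select some of the fixed points.
\end{itemize}
For example, when $m\geq 3$, neither relaxation nor a symmetric sweep makes the cyclic method variational. A block-iterative method with disjoint blocks is variational exactly when it has at most two blocks (Proposition \ref{prop:examples}).

The first alternative is elementary. The proof of the second has three steps. We construct a planar configuration in which all essentially different projections are active at different points. We then eliminate the auxiliary variables by enlarging the sets until the optimal value becomes a monotone function of this configuration. Finally, a commutator computation turns this monotonicity into detailed balance.

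Several ideas are borrowed. Our reduction of a method to a matrix is a form of the partition refinement used for weak bisimulation of Markov chains \cite{BH}. The commutator argument follows the principle behind Chow's theorem \cite{Chow}. The properties of the optimal value that we use resemble the axioms for LP-type problems \cite{SW}. Symmetry conditions of a related kind occur for potential games \cite{MS}. In particular, Ewerhart \cite{Ew} derives necessary conditions for an ordinal potential from cross-derivatives at interior equilibria; such a potential has no auxiliary variables.

\subsection{Paper layout}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:problem} contains the problem, the algorithm which computes $M$, the main theorem and its consequences. Section \ref{sec:prep} collects auxiliary results, and Section \ref{sec:proof} proves the theorem.

\section{Preliminaries}\label{sec:prelim}
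Throughout, $X$ is a real Hilbert space with $\dim X\geq2$, $Y$ is a fixed two-dimensional subspace of $X$, and $m\geq2$. The symbol $\Omega$ denotes a tuple $(\Omega_s)_{s=1}^m$ of nonempty, closed and convex subsets of $X$. Inclusions between tuples are understood componentwise. Recall that $y=P_s(x)$ if and only if $y\in\Omega_s$ and $\langle y-x,a-y\rangle\geq0$ for all $a\in\Omega_s$. We write $P_{s,\lambda}:=(1-\lambda)\Id+\lambda P_s$, and speak of over-relaxation when $\lambda>1$. A subset of $Y$ is \emph{strictly convex in $Y$} if its interior relative to $Y$ contains the open segment between any two of its distinct points.

For a real $n\times n$ matrix $L$, a vector $q\in\R^n$ and $y\in X^n$, put $(Ly)_i:=\sum_jL_{ij}y_j$ and $q\cdot y:=\sum_iq_iy_i$. A tuple is \emph{constant} if all its components are equal. We call $L$ \emph{reversible} if there are $\pi_1,\ldots,\pi_n>0$ satisfying the detailed balance equations
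\[
\pi_iL_{ij}=\pi_jL_{ji}\qquad\text{for all }i,j.
\]
If $L=I-W$ with $W$ an irreducible stochastic matrix, this is reversibility of the Markov chain $W$ \cite{Kelly}.

We use three standard facts about distributions on open subsets of Euclidean space \cite{AFP,Hor}. A nonnegative distribution is a Radon measure. A vector-valued Radon measure can be written as $\nu\mu$, where $\mu$ is a nonnegative Radon measure and $\|\nu\|=1$ $\mu$-almost everywhere. A locally integrable function on a ball whose distributional gradient vanishes is constant almost everywhere.

\section{The variational characterization problem}\label{sec:problem}

\subsection{Problem formulation}

\begin{defin}
\emph{Projection schemes} are the formal expressions generated by the following rules. Each $P_{s,\lambda}$ with $\lambda\in(0,2)$ is a scheme. A composition of two schemes is a scheme. A convex combination, with positive weights, of two schemes or of a scheme and $\Id$ is a scheme.
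\end{defin}

We study schemes $T$ in which all the indices $1,\ldots,m$ occur. Each choice of $\Omega$ turns $T$ into an averaged operator $T_\Omega$, whose iterates converge weakly to a fixed point whenever one exists \cite[Chapters 4 and 5]{BC}.

Fixed points trivially minimize $\|x-T_\Omega x\|$, so one has to specify how the sets may enter an optimization problem. As in \cite{BCC}, we let them enter as constraints.

\begin{defin}\label{def:model}
A \emph{variational model} consists of a set $\mathcal Z$, a cost $\Phi$ from $\mathcal Z$ into a totally ordered set, an output map $o:\mathcal Z\to X$, and finite sets $S_1(\zeta),\ldots,S_m(\zeta)\subset X$ for each $\zeta\in\mathcal Z$. None of these depends on $\Omega$. Given $\Omega$, consider the problem
\begin{equation}\label{eq:model}
\text{minimize }\Phi(\zeta)\quad\text{subject to}\quad \zeta\in\mathcal Z,\quad S_s(\zeta)\subseteq\Omega_s\quad(s=1,\ldots,m).
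\end{equation}
We denote by $\Opt(\Omega)$ the set of outputs $o(\zeta)$ of its minimizers.
\end{defin}

The problems considered in \cite{BCC} have $\mathcal Z=X^m$ and $S_s(y)=\{y_s\}$. To minimize a proximity function $\varphi(d(x,\Omega_1),\ldots,d(x,\Omega_m))$ with $\varphi$ nondecreasing, take $\zeta=(x,y_1,\ldots,y_m)$, $S_s(\zeta)=\{y_s\}$, $o(\zeta)=x$ and $\Phi(\zeta)=\varphi(\|x-y_1\|,\ldots,\|x-y_m\|)$. A pivot constraint is imposed by adding $x$ to $S_m(\zeta)$. Distances to intersections, sums or convex hulls of the sets are modeled in the same way. Lexicographically ordered costs give multilevel problems. The cardinalities of the sets $S_s(\zeta)$ need not be bounded.

\begin{problem}
For which schemes $T$ is there a variational model such that $\Opt(\Omega)=\Fix T_\Omega$ for every $\Omega$?
\end{problem}

\subsection{Networks and the reduction algorithm}

\begin{defin}\label{def:network}
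A \emph{network} with nodes $1,\ldots,n$ is a triple $(L,\sigma,q)$. Here $\sigma:\{1,\ldots,n\}\to\{1,\ldots,m\}$ is onto, $q\in\R^n$ has sum one, and $L$ is a real $n\times n$ matrix with zero row sums for which there are $d_1,\ldots,d_n>0$ with
\begin{equation}\label{eq:D}
\sum_{i=1}^nd_iu_i(Lu)_i>0\qquad\text{for every nonconstant }u\in\R^n.
\end{equation}
We call $\sigma(i)$ the \emph{label} of $i$. An \emph{equilibrium} for $\Omega$ is a tuple $y\in X^n$ such that $y_i=P_{\sigma(i)}(y_i-(Ly)_i)$ for all $i$, that is,
\begin{equation}\label{eq:VI}
y_i\in\Omega_{\sigma(i)}\quad\text{and}\quad\langle(Ly)_i,a-y_i\rangle\geq0\quad\text{for all }a\in\Omega_{\sigma(i)}.
\end{equation}
We put $\Sol(\Omega):=\{q\cdot y\mid y\text{ is an equilibrium for }\Omega\}$.
\end{defin}

Taking a unit coordinate vector in \eqref{eq:D} shows that $L_{ii}>0$. By Brouwer's theorem, equilibria exist when the sets are compact and finite-dimensional.

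Every scheme $T$ has a network. Number the occurrences of projections in $T$ by $1,\ldots,n$, in an order in which they can be evaluated, and let $\sigma(i)$ be the index of the set used at occurrence $i$. Regard the input $x$ and the results $y_1,\ldots,y_n$ of the unrelaxed projections as independent variables. The argument of the $i$-th projection is then an affine combination $h_i(x,y)$ of $x,y_1,\ldots,y_{i-1}$. The final result is an affine combination $t(x,y)=\theta x+\sum_ib_iy_i$, and induction on the construction of $T$ gives $|\theta|<1$. Define
\begin{equation}\label{eq:network}
q_i:=\frac{b_i}{1-\theta},\qquad (Ly)_i:=y_i-h_i(q\cdot y,y).
\end{equation}
Lemma \ref{lem:scheme} shows that this is a network and that $\Sol(\Omega)=\Fix T_\Omega$.

When a set is used several times, some nodes may be superfluous, as in $P_2P_1P_1$, or may duplicate each other, as in $P_2P_1P_2P_1$. The following algorithm removes both kinds of redundancy. Call a node $i$ \emph{idle} if $\sum_{j:\sigma(j)=s}L_{ij}=0$ for every label $s$.

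\begin{alg}[Reduction of a network]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Input:} A network $(L,\sigma,q)$.
\item \textbf{Deletion:} As long as there is an idle node $i$ with $L_{ij}\leq0$ for all $j\neq i$, substitute $y_i=-\sum_{j\neq i}L_{ij}y_j/L_{ii}$ into $q\cdot y$ and into the other components of $Ly$, and delete $i$. The network is called \emph{regular} if this can be done so that no idle node remains. In that case continue, keeping the notation $(L,\sigma,q)$.
\item \textbf{Refinement:} Start with the partition $\Pi$ of the nodes by labels. The \emph{profile} of a node $i$ is the vector $(\sum_{j\in I}L_{ij})_{I\in\Pi}$. Split each class so that two nodes stay together exactly when their profiles are positive multiples of each other. Recompute the profiles and repeat until no class splits.
\item \textbf{Output:} Let $I_1,\ldots,I_r$ be the final classes and choose $i_k\in I_k$. The \emph{reduced network} $(M,\tau,\bar q)$ is given by
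\[
M_{kl}:=\sum_{j\in I_l}L_{i_kj},\qquad\tau(k):=\sigma(i_k),\qquad\bar q_k:=\sum_{j\in I_k}q_j.
\]
\end{enumerate}
\end{alg}

\begin{remark}\label{rem:regular}
If $\sigma$ is one-to-one, then no node is idle, since $L_{ii}>0$. Such a network is regular and $M=L$. A network whose off-diagonal entries are all nonpositive is also regular, since a deletion replaces $L_{kj}$ by $L_{kj}-L_{ki}L_{ij}/L_{ii}$ and so preserves this property. This covers every scheme without over-relaxation. Thus regularity can fail only for a scheme which repeats a set, over-relaxes, and has an idle node. We make no claim about nonregular networks.
\end{remark}

\subsection{The main classification theorem}

\begin{Thm}\label{thm:main}
Consider a regular network with reduced network $(M,\tau,\bar q)$. The following statements are equivalent.
\begin{enumerate}[\upshape(a)]
\item There is a variational model such that $\emptyset\neq\Opt(\Omega)\subseteq\Sol(\Omega)$ whenever $\Omega_1,\ldots,\Omega_m$ are pairwise disjoint, nonempty, compact subsets of $Y$ which are strictly convex in $Y$.
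\item The matrix $M$ is reversible.
\item There are real numbers $\gamma_{kl}$ such that the quadratic form
\begin{equation}\label{eq:E}
E(z):=\sum_{1\leq k<l\leq r}\gamma_{kl}\|z_k-z_l\|^2,\qquad z\in X^r,
\end{equation}
is convex and, for all nonempty, closed and convex $\Omega_1,\ldots,\Omega_m\subseteq X$,
\[
\Sol(\Omega)=\{\bar q\cdot z\mid z\text{ minimizes $E$ over }\Omega_{\tau(1)}\times\cdots\times\Omega_{\tau(r)}\}.
\]
\end{enumerate}
If $\pi$ is a positive vector in detailed balance with $M$, one can take $\gamma_{kl}=-\pi_kM_{kl}$.
\end{Thm}

A regular network, or a scheme with such a network, will be called \emph{variational} if these statements hold. For a scheme without over-relaxation the weights $-\pi_kM_{kl}$, $k\neq l$, are nonnegative.

\begin{remark}
The finiteness of the sets $S_s(\zeta)$ cannot be dropped. Let $\zeta=(K,x)$, where $K$ is a tuple of nonempty compact convex subsets of $Y$ and $x\in\Sol(K)$. Put $S_s(\zeta):=K_s$ and $o(\zeta):=x$, and let $-\Phi(\zeta)$ be the sum of the perimeters of the $K_s$. For compact sets $\Omega_s\subset Y$ the minimizers have $K=\Omega$, so (a) would hold for every network. On a line the same construction, with lengths, needs only the two endpoints of each interval. This explains the assumption $\dim X\geq2$.
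\end{remark}

\begin{proposition}\label{prop:examples}
In the statements below all convex combinations have positive weights.
\begin{enumerate}[\upshape(i)]
\item For any $\lambda_1,\ldots,\lambda_m\in(0,2)$, the scheme $P_{m,\lambda_m}\cdots P_{1,\lambda_1}$ is variational if and only if $m=2$.
\item A product $P_{s_n}\cdots P_{s_1}$ involving all $m$ indices, with arbitrary repetitions, is variational if and only if $m=2$.
\item Partition the indices into ordered strings, and let $T$ be a convex combination of the products of the $P_s$ along the strings. Then $T$ is variational if and only if $m=2$ or every string has length one.
\item Partition the indices into blocks $B_1,\ldots,B_p$, and let $Q_b=\sum_{s\in B_b}\beta_sP_s$ be convex combinations. Then $Q_p\cdots Q_1$ is variational if and only if $p\leq2$.
\item Let $W=(w_{ij})$ be an irreducible stochastic $m\times m$ matrix. The equations $y_i=P_i(\sum_jw_{ij}y_j)$, which describe the fixed points of projected consensus \cite{NOP}, form a network for any output $q\cdot y$ with $\sum_iq_i=1$. It is variational if and only if the Markov chain $W$ is reversible.
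\end{enumerate}
\end{proposition}

\begin{proof}
We apply Theorem \ref{thm:main}. Except in (ii), each set is used once, so $M=L$.

(i) Here $\theta=\prod_k(1-\lambda_k)$. For $i\neq j$, formula \eqref{eq:network} gives
\[
-L_{ij}=\frac{\lambda_j}{1-\theta}\prod_k(1-\lambda_k),
\]
where $k$ runs through the indices lying strictly between $j$ and $i$ when one moves forward cyclically from $j$. With indices modulo $m$, it follows that $\prod_iL_{i,i-1}\neq0$ and, for $m\geq3$,
\[
\prod_iL_{i-1,i}=\theta^{m-2}\prod_iL_{i,i-1}.
\]
Detailed balance would make the two products equal, which is impossible since $|\theta|<1$. For $m=2$ both off-diagonal entries are negative, so $L$ is reversible.

(ii) Here $(Ly)_i=y_i-y_{i-1}$ cyclically. After the deletions the network has the same form, with different labels at consecutive nodes. Hence row $k$ of $M$ is $e_k-e_l$ for some $l\neq k$, where $e_k$ is a unit coordinate vector. If $M$ is reversible, then row $l$ must be $e_l-e_k$. Lemmas \ref{lem:rigid}(ii) and \ref{lem:reduction} then give $r=2$, so $m=2$. Conversely, if $m=2$, then no class splits and $M$ is symmetric.

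(iii) The case of one string is contained in (i). If all strings have length one and their weights are $\beta_j$, then $L_{ij}=-\beta_j$ for $i\neq j$, and $\pi=\beta$ works. Otherwise, let $j$ be the last node of a string of length at least two, and let $i$ be the first node of another string. Then $L_{ij}<0=L_{ji}$.

(iv) For $i\neq j$ we have $L_{ij}=-\beta_j$ if the block of $j$ cyclically precedes that of $i$, and $L_{ij}=0$ otherwise. If $p\leq2$, then $\pi=\beta$ works. If $p\geq3$, then $L_{ij}<0=L_{ji}$ for $i\in B_2$ and $j\in B_1$.

(v) Let $L=I-W$ and let $d$ be the stationary distribution. The sum in \eqref{eq:D} equals $\frac12\sum_{i,j}d_iw_{ij}(u_i-u_j)^2$, which is positive for nonconstant $u$ by irreducibility. So we have a network, and the theorem applies.
\end{proof}

\subsection{A short comparison with earlier results}
First, Proposition \ref{prop:examples}(i) with $\lambda_s=1$ implies \cite[Theorem 2.3]{BCC}, since a functional characterizing the cycles would give a model as in (a). It shows more: not even one point of a cycle can be obtained from a problem of the form \eqref{eq:model}. In particular, the pivot formulation of \cite{CR} cannot be adapted to cyclic projections, whatever nondecreasing function of the distances is used.

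Second, for two blocks the functional \eqref{eq:E} is $\sum_{i\in B_1}\sum_{j\in B_2}\beta_i\beta_j\|z_i-z_j\|^2$. When $B_2$ is a singleton this is, up to a factor, the BAT functional of \cite{CR}. When both blocks are singletons it is the functional of \cite{CG}.

Third, the defect in detailed balance found in (i) is the factor $\theta^{m-2}$, which tends to $1$ as the relaxation parameters tend to $0$. This is consistent with the appearance of least squares solutions under strong under-relaxation \cite{CEG}.

Finally, a method which visits three sets one after another can be variational. Consider
\[
y_1=P_1(x),\qquad y_2=P_2\Big(\frac{2x+y_1}3\Big),\qquad y_3=P_3\Big(\frac{y_1+y_2}2\Big),\qquad Tx=\frac{y_2+y_3}2.
\]
The rows of $M$ are $(1,-\frac12,-\frac12)$, $(-\frac13,\frac23,-\frac13)$ and $(-\frac12,-\frac12,1)$. Detailed balance holds with $\pi=(2,3,2)$. At a fixed point the triple $(y_1,y_2,y_3)$ therefore minimizes $\|y_1-y_2\|^2+\|y_2-y_3\|^2+\|y_3-y_1\|^2$ over $\Omega_1\times\Omega_2\times\Omega_3$.

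\section{Preparatory results}\label{sec:prep}

\begin{Lem}\label{lem:scheme}
For every scheme $T$, formula \eqref{eq:network} defines a network, and $\Sol(\Omega)=\Fix T_\Omega$ for every $\Omega$.
\end{Lem}

\begin{proof}
Since $h_i$ and $t$ are affine combinations, $q$ has sum one and $L$ has zero row sums. The equation $t(x,y)=x$ is equivalent to $x=q\cdot y$. Hence $x\in\Fix T_\Omega$ exactly when $x=q\cdot y$ for some $y$ with $y_i=P_{\sigma(i)}(h_i(q\cdot y,y))$ for all $i$. This says that $x\in\Sol(\Omega)$.

It remains to prove \eqref{eq:D}. We claim that there are $d_i,\varepsilon_i>0$ such that, for all real $x,y_1,\ldots,y_n$,
\begin{equation}\label{eq:energy}
x^2-t^2+2\sum_id_iy_i(y_i-h_i)\geq\sum_i\varepsilon_i(y_i-h_i)^2,
\end{equation}
where $t=t(x,y)$ and $h_i=h_i(x,y)$. For $P_{s,\lambda}$ this is an identity with $d_1=\lambda$ and $\varepsilon_1=\lambda(2-\lambda)$. For $\Id$ it holds with empty sums. For a composition, add the two inequalities, using the result of the inner scheme as the input of the outer one. For a convex combination, take the same combination of the inequalities and use the convexity of the square. This proves the claim.

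Now put $x=q\cdot y$, so that $t=x$. By \eqref{eq:energy}, $\sum_id_iy_i(Ly)_i>0$ unless $y_i=h_i$ for all $i$. In the latter case induction on $i$ gives $y_i=x$, so $y$ is constant.
\end{proof}

Part (i) of the next lemma plays the role that the equality case of nonexpansiveness plays in \cite{CG,CR}.

\begin{Lem}\label{lem:rigid}
Every network has the following properties.
\begin{enumerate}[\upshape(i)]
\item Two equilibria for the same $\Omega$ differ by a constant tuple.
\item If $I$ is a nonempty set of nodes and $L_{ij}=0$ for all $i\in I$ and $j\notin I$, then $I$ contains all the nodes.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $y,y'$ be equilibria and $u:=y-y'$. Use \eqref{eq:VI} for $y$ with $a=y_i'$ and for $y'$ with $a=y_i$. Adding gives $\langle(Lu)_i,u_i\rangle\leq0$, so $\sum_id_i\langle(Lu)_i,u_i\rangle\leq0$. Expand this sum in an orthonormal basis of the span of the $u_i$. By \eqref{eq:D}, each coordinate of $u_i$ is independent of $i$.

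(ii) Let $u$ be the indicator vector of $I$. The row sums vanish, so $u_i(Lu)_i=0$ for all $i$. By \eqref{eq:D}, $u$ is constant.
\end{proof}

\begin{Lem}\label{lem:reduction}
For a regular network, the output of Algorithm \ref{alg} is a network with the same set $\Sol(\Omega)$ for every $\Omega$. All the profiles arising in the refinement step are nonzero.
\end{Lem}

\begin{proof}
Consider the deletion of a node $i$. Since $i$ is idle and its off-diagonal entries are nonpositive, $L_{ij}=0$ whenever $\sigma(j)\neq\sigma(i)$. Thus $p:=-\sum_{j\neq i}L_{ij}y_j/L_{ii}$ is a convex combination of other components with the label $\sigma(i)$. In particular, no label disappears. If the components $y_j$, $j\neq i$, lie in their sets, then $p\in\Omega_{\sigma(i)}$. Since $(Ly)_i=L_{ii}(y_i-p)$, condition \eqref{eq:VI} at $i$ is then equivalent to $y_i=p$. So the deletion preserves $\Sol(\Omega)$. The substitution extends constant tuples to constant tuples and makes $(Ly)_i$ vanish. Hence it preserves the zero row sums, the sum of $q$, and \eqref{eq:D}.

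After the deletions no node is idle. So every profile for the partition by labels is nonzero, and the same follows for all finer partitions.

For $z\in X^r$ define its \emph{lift} $y$ by $y_i:=z_k$ for $i\in I_k$. Since no class splits any more, there are $\alpha_i>0$, independent of $z$, such that
\[
(Ly)_i=\alpha_i(Mz)_k\quad(i\in I_k),\qquad q\cdot y=\bar q\cdot z.
\]
Therefore $(M,\tau,\bar q)$ is a network, with the weights $\sum_{i\in I_k}d_i\alpha_i$ in \eqref{eq:D}, and $z$ is an equilibrium if and only if its lift is one.

It remains to show that every equilibrium $y$ of $(L,\sigma,q)$ is a lift. The tuple $y$ is also an equilibrium for the polytopes $\conv\{y_i\mid\sigma(i)=s\}$. The reduced network has an equilibrium for these polytopes, and by Lemma \ref{lem:rigid}(i) its lift differs from $y$ by a constant tuple. So $y$ is constant on each class.
\end{proof}

From now on we fix a regular network, and open unit discs $O_1,\ldots,O_m\subset Y$ with pairwise disjoint closures. We write
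\[
F_k(z):=(Mz)_k,\qquad z\in Y^r.
\]
The next lemma shows that the reduced network has no redundancy left: its nodes can be placed at distinct exposed points of their sets.

\begin{Lem}\label{lem:exposed}
There is $z\in O_{\tau(1)}\times\cdots\times O_{\tau(r)}$ such that $\langle F_k(z),F_l(z)\rangle\neq0$ for all $k,l$, and
\[
\langle F_k(z),z_l-z_k\rangle>0\qquad\text{whenever }k\neq l\text{ and }\tau(k)=\tau(l).
\]
\end{Lem}

\begin{proof}
Let $\Pi$ be a partition arising in the refinement step, and let $Y_\Pi$ be the space of $Y$-valued tuples which are constant on its classes. Call $y\in Y_\Pi$ \emph{$\Pi$-exposed} if $y_i\in O_{\sigma(i)}$ and $(Ly)_i\neq0$ for all $i$, and if
\begin{equation}\label{eq:exposed}
\langle(Ly)_i,y_j-y_i\rangle>0
\end{equation}
whenever $i$ and $j$ have the same label but lie in different classes. These conditions are open in $Y_\Pi$. We show by induction that they can be satisfied.

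For the partition by labels, \eqref{eq:exposed} is vacuous. The conditions $(Ly)_i\neq0$ exclude only finitely many proper subspaces, because the profiles are nonzero. So an exposed tuple exists.

Suppose that $y$ is $\Pi$-exposed, and let $\Pi'$ be the next partition. Put $n_i:=(Ly)_i/\|(Ly)_i\|$. Nodes in the same class of $\Pi'$ have the same $n_i$. Call $(i,j)$ a \emph{new pair} if the two nodes lie in the same class of $\Pi$ but in different classes of $\Pi'$. If the profiles of a new pair are negative multiples of each other, then $n_i=-n_j$. Otherwise they are linearly independent, and $\det((Ly)_i,(Ly)_j)$ is a nonzero polynomial on $Y_\Pi$. After a small perturbation of $y$ within $Y_\Pi$ we may therefore assume that $n_i\neq n_j$ for every new pair.

Let $y_i':=y_i-\varepsilon n_i$, so that $y'\in Y_{\Pi'}$. For a new pair we have $y_i=y_j$, and hence
\[
\langle(Ly')_i,y_j'-y_i'\rangle=\varepsilon\|(Ly)_i\|\big(1-\langle n_i,n_j\rangle\big)+O(\varepsilon^2).
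\]
This is positive for small $\varepsilon>0$. The other conditions persist by continuity, so $y'$ is $\Pi'$-exposed.

For the final partition we obtain a nonempty open set of tuples $z$ having all the required properties, except possibly $\langle F_k(z),F_l(z)\rangle\neq0$. Each of these inner products is a nonzero polynomial in $z$: when all the components lie on a fixed line through $0$, it is a product of two nonzero linear forms. We choose $z$ outside their zero sets.
\end{proof}

To stay within the class of strictly convex sets we use hulls with respect to discs. Let $\rho\geq2$. For a nonempty compact subset $K$ of an open unit disc $O\subset Y$, let $[K]$ be the intersection of all closed discs of radius $\rho$ in $Y$ which contain $K$. Clearly $K\subseteq[K']$ implies $[K]\subseteq[K']$. The next lemma belongs to the theory of spindle convexity \cite{BLNP}, and we include a proof.

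\begin{Lem}\label{lem:hull}
The set $[K]$ is compact, strictly convex in $Y$, and contained in $\overline O$. Every point of $[K]$ lies in $[K_0]$ for some finite $K_0\subseteq K$.
\end{Lem}

\begin{proof}
The disc $\overline O$ is an intersection of discs of radius $\rho$, so $[K]$ is a compact convex subset of it. Let $a\neq a'$ be points of $[K]$ and let $0<t<1$. The point $ta+(1-t)a'$ is within distance $(\rho^2-t(1-t)\|a-a'\|^2)^{1/2}<\rho$ of the centre of every disc in the intersection. So it is an interior point of $[K]$.

Let $p\in[K]$, and translate so that $p=0$. Then $\|a\|\leq2$ for $a\in K$. We claim that
\[
\max_{\|c\|\leq\rho}\ \min_{a\in K}\big(2\langle c,a\rangle-\|a\|^2\big)\leq0.
\]
If the minimum were positive for some $c$, it would remain positive after scaling $c$ up to norm $\rho$. Then $K$ would lie in the open disc of radius $\rho$ about $c$. For small $\varepsilon>0$ the closed disc of radius $\rho$ about $(1+\varepsilon)c$ would contain $K$ but not $0$, a contradiction.

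Apply the minimax theorem to the compact set $\conv\{(a,\|a\|^2)\mid a\in K\}$. It gives a finite convex combination $(b,\beta)=\sum_it_i(a_i,\|a_i\|^2)$, $a_i\in K$, with $2\rho\|b\|\leq\beta$. Suppose that a closed disc of radius $\rho$ and centre $c$ contains all the $a_i$. Averaging the inequalities $\|a_i-c\|^2\leq\rho^2$ gives
\[
\|c\|^2-\rho^2\leq2\langle c,b\rangle-\beta\leq2\|b\|(\|c\|-\rho).
\]
If $\|c\|>\rho$, this yields $4<\|c\|+\rho\leq2\|b\|\leq4$. So the disc contains $0$, and we can take for $K_0$ the set of the $a_i$.
\end{proof}

\section{Necessity and sufficiency of detailed balance}\label{sec:proof}

For $z\in Y^r$ with $F_k(z)\neq0$, let
\[
D_k(z):=\Big\{a\in Y\ \Big|\ \|a-z_k\|^2<2\rho\Big\langle\frac{F_k(z)}{\|F_k(z)\|},a-z_k\Big\rangle\Big\}.
\]
This is the open disc of radius $\rho$ whose boundary passes through $z_k$ with inner normal $F_k(z)$. We write
\[
z\prec w\quad\text{if}\quad w_k\in D_k(z)\text{ for all }k.
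\]
This is an open condition on $(z,w)$. We do not assume that it is transitive.

Let $A=(A_s)_{s=1}^m$ be a tuple of nonempty compact sets $A_s\subset O_s$, and put $[A]:=([A_s])_{s=1}^m$. For a compact set $B\subset\prod_kO_{\tau(k)}$, let $A\vee B$ be the tuple with components
\[
(A\vee B)_s:=A_s\cup\{z_k\mid z\in B,\ \tau(k)=s\}.
\]
We abbreviate $A\vee\{z\}$ to $A\vee z$.

\begin{defin}
A \emph{chart} is a pair $(A,U)$, where each $A_s\subset O_s$ is finite and not contained in a line, $U\subseteq\prod_kO_{\tau(k)}$ is an open ball, and the following hold for all $z,w\in U$:
\begin{enumerate}[(C1)]
\item $\langle F_k(z),F_l(z)\rangle\neq0$ for all $k,l$;
\item $A_{\tau(k)}\subset D_k(z)$ for all $k$;
\item $w_l\in D_k(z)$ whenever $l\neq k$ and $\tau(l)=\tau(k)$.
\end{enumerate}
For $z\in U$ we put $N_A(z):=\prod_k[A\vee z]_{\tau(k)}$.
\end{defin}

\begin{Lem}\label{lem:chart}
If $\rho$ is large enough, then a chart exists. For every chart $(A,U)$ and every $z\in U$:
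\begin{enumerate}[\upshape(i)]
\item $\Sol([A\vee z])=\{\bar q\cdot z\}$;
\item every neighbourhood of $z$ contains an open ball inside $N_A(z)$, and $[A\vee u]\subseteq[A\vee z]$ for all $u\in U\cap N_A(z)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Take $z$ from Lemma \ref{lem:exposed}. For each $s$, the open half-planes $\{a\mid\langle F_k(z),a-z_k\rangle>0\}$ with $\tau(k)=s$ have a common point in $O_s$. This is clear if there is only one such $k$; otherwise the barycentre of the corresponding $z_k$ is such a point. Let $A_s$ consist of three noncollinear points of this open intersection. A point of the $k$-th half-plane lies in $D_k(z)$ for all large $\rho$. So, for large $\rho$, conditions (C1)--(C3) hold at $w=z$. By continuity they hold on a small ball $U$ about $z$.

(i) By (C2) and (C3), we have $z_k\in[A\vee z]_{\tau(k)}\subseteq\overline{D_k(z)}$. Hence $z_k$ is the unique minimizer of $\langle F_k(z),\cdot\rangle$ on $[A\vee z]_{\tau(k)}$, and $z$ is an equilibrium of the reduced network. By Lemma \ref{lem:rigid}(i), every other equilibrium $z'$ satisfies $F_k(z')=F_k(z)$. So $z_k'$ minimizes the same linear functional on the same set, and $z'=z$.

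(ii) The set $N_A(z)$ is convex, contains $z$, and has nonempty interior because the sets $A_s$ are not collinear. This gives the first assertion. The second holds because $A\vee u\subseteq[A\vee z]$.
\end{proof}

We fix such a $\rho$. The next lemma is the step which eliminates the auxiliary variables. If the optimal value is not monotone on a chart, we add to the sets the points responsible for this and pass to a smaller chart. If this went on forever, it would produce an instance whose optimal value could not be achieved with finitely many points.

\begin{Lem}\label{lem:monotone}
Suppose that statement {\upshape(a)} of Theorem \ref{thm:main} holds. Then there are a chart $(A,U)$ and a nonconstant map $f$ from $U$ into a totally ordered set such that
\begin{equation}\label{eq:monotone}
f(z)\leq f(w)\qquad\text{for all }z,w\in U\text{ with }z\prec w.
\end{equation}
\end{Lem}

\begin{proof}
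Let $A$ be a tuple of nonempty compact sets $A_s\subset O_s$. By Lemma \ref{lem:hull}, statement (a) applies to $\Omega=[A]$. Denote by $V(A)$ the minimal cost in \eqref{eq:model} for these sets. It has three properties.
\begin{enumerate}[(V1)]
\item If $[A]\subseteq[A']$, then $V(A')\leq V(A)$.
\item There is a tuple $A'\subseteq A$ of nonempty finite sets with $V(A')=V(A)$.
\item If $[A]\subseteq[A']$ and $V(A)=V(A')$, then $\Sol([A])\cap\Sol([A'])\neq\emptyset$.
\end{enumerate}
Property (V1) holds because the feasible set grows. For (V2), take a minimizer $\zeta$ for $[A]$. The sets $S_s(\zeta)$ are finite, so Lemma \ref{lem:hull} gives nonempty finite sets $A'_s\subseteq A_s$ such that $\zeta$ is feasible for $[A']$. Then $V(A')\leq V(A)$, and (V1) gives equality. For (V3), a minimizer for $[A]$ is also a minimizer for $[A']$, and by (a) its output lies in both solution sets.

For a chart $(A,U)$ define $f_A(z):=V(A\vee z)$, $z\in U$. This map is never constant. Indeed, let $z\in U$. Since $\bar q\neq0$, Lemma \ref{lem:chart}(ii) gives $u\in U\cap N_A(z)$ with $\bar q\cdot u\neq\bar q\cdot z$. Then $[A\vee u]\subseteq[A\vee z]$, and by Lemma \ref{lem:chart}(i) these two tuples have disjoint solution sets. So $f_A(u)\neq f_A(z)$ by (V3).

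It remains to find a chart on which $f_A$ satisfies \eqref{eq:monotone}. Suppose that there is none. Starting from any chart $(A^0,U^0)$, we construct charts $(A^j,U^j)$ recursively. Given $(A^j,U^j)$, choose $z^j\prec w^j$ in $U^j$ with $f_{A^j}(w^j)<f_{A^j}(z^j)$. Put $A^{j+1}:=A^j\vee w^j$, so that
\begin{equation}\label{eq:drop}
V(A^{j+1})<V(A^j\vee z^j).
\end{equation}
The set $\{u\in U^j\mid u\prec w^j\}$ is a neighbourhood of $z^j$. By Lemma \ref{lem:chart}(ii), there is an open ball $U^{j+1}$, of at most half the radius of $U^j$, such that
\begin{equation}\label{eq:nested}
\overline{U^{j+1}}\subseteq\{u\in U^j\mid u\prec w^j\}\cap N_{A^j}(z^j).
\end{equation}
The pair $(A^{j+1},U^{j+1})$ is a chart. Only (C2) for the added points needs checking. For $u\in U^{j+1}$ we have $w^j_k\in D_k(u)$ because $u\prec w^j$. For $l\neq k$ with $\tau(l)=\tau(k)$ we have $w_l^j\in D_k(u)$ by (C3) for the previous chart.

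The points $w^j$ converge to a point $w^\infty$ which lies in every $U^j$. Hence
\[
A^\infty:=A^0\vee\{w^\infty,w^0,w^1,w^2,\ldots\}
\]
is a tuple of compact subsets of the discs $O_s$. By (V2) there is a tuple of finite sets $A'\subseteq A^\infty$ with $V(A')=V(A^\infty)$. For some $j$ we have $A'\subseteq A^j\vee w^\infty$. By \eqref{eq:nested}, $w^\infty\in N_{A^j}(z^j)$, and so $[A']\subseteq[A^j\vee z^j]$. Using (V1) twice, we get
\[
V(A^j\vee z^j)\leq V(A')=V(A^\infty)\leq V(A^{j+1}).
\]
This contradicts \eqref{eq:drop}.
\end{proof}

\begin{Lem}\label{lem:balance}
Let $U\subset Y^r$ be an open ball on which {\upshape(C1)} holds. If some nonconstant map $f$ from $U$ into a totally ordered set satisfies \eqref{eq:monotone}, then $M$ is reversible.
\end{Lem}

\begin{proof}
For $v\in Y^r$ consider the open set
\[
U_v:=\{z\in U\mid\langle F_k(z),v_k\rangle>0\text{ for all }k\}.
\]
By the definition of $D_k$, for each compact $C\subset U_v$ and all sufficiently small $t>0$,
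\begin{equation}\label{eq:step}
z+tv\in U\quad\text{and}\quad z\prec z+tv\qquad\text{for all }z\in C.
\end{equation}
Given $z\in U$, apply this with $v=(F_k(z))_k$ and a compact neighbourhood $C$ of $z$. We get $z-tv\prec z\prec z+tv$ for small $t>0$. Thus the open sets $\{u\in U\mid u\prec z\}$ and $\{w\in U\mid z\prec w\}$ are both nonempty.

\emph{Step 1: a monotone indicator function.} Choose $z',z''\in U$ with $f(z')<f(z'')$. Let $G$ be the interior of $\{z\in U\mid f(z)\geq f(z'')\}$, and let $\chi$ be the indicator function of $G$. By \eqref{eq:monotone} and the openness of $\prec$, the conditions $f(z)\geq f(z'')$ and $z\prec w$ imply $w\in G$. In particular, $\chi$ satisfies \eqref{eq:monotone}. Moreover, $\chi=1$ on $\{w\in U\mid z''\prec w\}$ and $\chi=0$ on $\{u\in U\mid u\prec z'\}$. So $\chi$ is not almost everywhere constant, and its distributional gradient $\nabla\chi$ is not zero.

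\emph{Step 2: the direction of the gradient.} Let $\varphi\geq0$ be a test function supported in $U_v$. By \eqref{eq:step}, for small $t>0$,
\[
0\leq\int\big(\chi(z+tv)-\chi(z)\big)\varphi(z)\,dz=\int\chi(z)\big(\varphi(z-tv)-\varphi(z)\big)\,dz.
\]
Dividing by $t$ and letting $t\to0$ shows that $\partial_v\chi$ is a nonnegative distribution on $U_v$, hence a Radon measure there. Each point of $U$ lies in $U_v$ for a nonempty open set of vectors $v$, and such a set contains a basis of $Y^r$. Therefore $\nabla\chi$ is a vector-valued Radon measure on $U$. Write $\nabla\chi=\nu\mu$, where $\mu\neq0$ and $\|\nu\|=1$ $\mu$-almost everywhere.

For each $v$ we have $\langle\nu,v\rangle\geq0$ $\mu$-almost everywhere on $U_v$. Let $v$ run through a countable dense set, and use continuity in $v$. It follows that, for $\mu$-almost every $z$,
\[
\sum_k\langle\nu_k(z),v_k\rangle\geq0\qquad\text{whenever }\langle F_k(z),v_k\rangle\geq0\text{ for all }k.
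\]
For such $z$ this means that
\begin{equation}\label{eq:nu}
\nu_k(z)=\pi_k(z)F_k(z)\quad\text{for all }k,\qquad\text{with }\pi_k(z)\geq0\text{ not all zero}.
\end{equation}

\emph{Step 3: commutators.} Let $J$ be the rotation of $Y$ by a right angle. Let $\xi^k$ be the linear vector field on $Y^r$ whose $k$-th component is $JF_k(z)$ and whose other components vanish. We regard vector fields as first order differential operators acting on distributions. By \eqref{eq:nu},
\[
\xi^k\chi=\langle\xi^k,\nu\rangle\mu=0\qquad\text{for every }k.
\]
Hence, for $k\neq l$, the commutator $\eta:=\xi^k\xi^l-\xi^l\xi^k$ also annihilates $\chi$. The derivative of $JF_l$ along $\xi^k$ is $M_{lk}J^2F_k=-M_{lk}F_k$, and similarly with $k$ and $l$ exchanged. So $\eta$ is the vector field with $k$-th component $M_{kl}F_l$, $l$-th component $-M_{lk}F_k$, and all other components zero. Using \eqref{eq:nu} again, we get
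\[
0=\eta\chi=(\pi_kM_{kl}-\pi_lM_{lk})\langle F_k,F_l\rangle\,\mu.
\]
By (C1), the detailed balance equations hold $\mu$-almost everywhere. Since $\mu\neq0$, there is a nonzero vector $\pi$ with nonnegative entries such that $\pi_kM_{kl}=\pi_lM_{lk}$ for all $k,l$.

Finally, let $I:=\{k\mid\pi_k>0\}$. Then $M_{kl}=0$ for $k\in I$ and $l\notin I$. Lemma \ref{lem:rigid}(ii), applied to the reduced network, shows that all the $\pi_k$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduction} we may work with the reduced network. The implication (a)$\Rightarrow$(b) follows from Lemmas \ref{lem:monotone} and \ref{lem:balance}.

Suppose that (b) holds, and define $E$ by \eqref{eq:E} with $\gamma_{kl}=-\pi_kM_{kl}$. Since $M$ has zero row sums, the gradient of $E$ with respect to $z_k$ is $2\pi_k(Mz)_k$. So the first order optimality condition shows that every minimizer of $E$ over $\prod_k\Omega_{\tau(k)}$ is an equilibrium.

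Conversely, let $z$ be an equilibrium and let $z'\in\prod_k\Omega_{\tau(k)}$. Consider the polytopes $\Omega_s':=\conv\{z_k,z_k'\mid\tau(k)=s\}$, and let $z''$ minimize $E$ over $\prod_k\Omega'_{\tau(k)}$. Both $z$ and $z''$ are equilibria for $\Omega'$. By Lemma \ref{lem:rigid}(i) they differ by a constant tuple, so
\[
E(z)=E(z'')\leq E(z').
\]
Thus the equilibria are exactly the minimizers. When all the sets equal $X$, the zero tuple is an equilibrium. Hence the quadratic form $E$ is nonnegative, and therefore convex. This proves (c).

Finally, the problem in (c) is a variational model, with $\mathcal Z=X^r$, $\Phi=E$, $o(z)=\bar q\cdot z$ and $S_s(z)=\{z_k\mid\tau(k)=s\}$. It has a minimizer when the sets are compact. So (c) implies (a).
\end{proof}

\begin{remark}
Suppose that the model has a bounded number of constraints, say $\sum_s|S_s(\zeta)|\leq N$ for all $\zeta$. Then $M$ is reversible as soon as $\emptyset\neq\Opt(\Omega)\subseteq\Sol(\Omega)$ holds for all tuples of pairwise disjoint convex polygons in $Y$. Thus the obstruction is also present for systems of linear inequalities.

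To see this, read $[\,\cdot\,]$ as the ordinary convex hull throughout this section, and define $V$ only on tuples of finite, noncollinear sets. Lemma \ref{lem:chart}, properties (V1) and (V3), and the construction of the charts $(A^j,U^j)$ are unchanged. Only the final paragraph of the proof of Lemma \ref{lem:monotone} needs replacing. Take $j=3N+1$ and a minimizer $\zeta$ for $[A^j]$. By Carath\'eodory's theorem, the points of the sets $S_s(\zeta)$ are convex combinations of at most $3N$ points of $A^j$ in total. So there is an $i<j$ such that $w^i$ is not needed, that is, $\zeta$ is feasible for $[A^i\vee\{w^{i+1},\ldots,w^{j-1}\}]$. By \eqref{eq:nested}, this tuple is contained in $[A^i\vee z^i]$. Hence $V(A^i\vee z^i)\leq V(A^j)\leq V(A^{i+1})$, which contradicts \eqref{eq:drop}.
\end{remark}

\end{document}
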